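# Which Regularizers Yield Sinkhorn Divergences?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two modifications of entropic optimal transport are common in machine learning: (i) subtracting the self-transport costs, which turns a biased cost into a divergence, and (ii) replacing the entropy by another $f$-divergence, which changes the shape of the plan and can make it sparse. In this paper, we determine when the two can be combined. The debiased cost is nonnegative on all pairs of measures of equal mass if and only if the inverse of $f'$ is the moment generating function of a positive random variable. It is then also definite and convex in each argument, and it metrizes weak convergence. The Hellinger, Burg and Jensen–Shannon regularizers all qualify. With the squared Euclidean cost, every sparse regularizer fails, and so does every regularizer that grows faster than entropy, even on probability measures. In the Tsallis family, the threshold is $q\le 1$ in every dimension.

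## 1 Introduction

A loss between distributions should be smallest when the model equals the data. Optimal transport (OT) has this property. Its entropic regularization (Cuturi 2013) is much cheaper to compute but loses the property. The usual remedy subtracts half of each self-transport cost (Ramdas, García Trillos, and Cuturi 2017; Genevay, Peyré, and Cuturi 2018). Feydy et al. (2019) proved that the result, the *Sinkhorn divergence*, is nonnegative, definite and convex in each argument, and that it metrizes weak convergence.

Entropy is only one possible regularizer. Quadratic and Tsallis penalties are used to obtain sparse or heavy-tailed plans. Duality, Sinkhorn's algorithm and sample complexity bounds have all been extended to broad classes of $f$-divergences. To our knowledge, the theorem of Feydy et al. has no such extension. Its proof relies on the identity $e^{a+b}=e^ae^b$, which suggests that entropy might be the only regularizer that can be debiased.

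We show that there are many others and give an exact criterion. The density of an optimal plan is a fixed function, the *link*, of the dual potentials minus the cost. Debiasing works on all measures of equal mass exactly when the link is an average of exponentials at different temperatures. We then restrict attention to probability measures, where we rule out sparsity and faster-than-entropic growth. Finally, we show that Shannon's entropy is the only member of the Tsallis family that can be debiased and also escapes the curse of dimensionality.

The proofs are collected in the appendix.

## 2 Definitions

### 2.1 Regularizers and Their Links

**Definition 1.** A *regularizer* is a function $f:[0,\infty)\to[0,\infty]$ that is finite, differentiable and strictly convex on $(0,\infty)$, with $f(0)=f(0^+)$ and $f(1)=f'(1)=0$.

Put $s_-=f'(0^+)\in[-\infty,0)$ and $s_+=f'(\infty)\in(0,\infty]$. The *link* $g:(-\infty,s_+)\to[0,\infty)$ equals $(f')^{-1}$ on $(s_-,s_+)$ and vanishes for $s\le s_-$. It is continuous, runs from $0$ to $\infty$, and is strictly increasing where it is positive. The conjugate $\psi(s)=\sup_{x\ge0}\{sx-f(x)\}$ is nondecreasing and satisfies
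$$\psi'=g,\qquad \psi(0)=0,\qquad \psi(s)\ge s .$$
We call $f$ *sparse* if $s_->-\infty$, which is the case where optimal plans can have zero entries. We call it *superlinear* if $s_+=\infty$.

The Tsallis family, or family of $\alpha$-divergences, is
$$f_q(x)=\frac{x^q-qx+q-1}{q(q-1)},\qquad g_q(s)=[1+(q-1)s]_+^{1/(q-1)},\qquad q\in\mathbb R,$$
with limits taken at $q=0$ and $q=1$. Its links are tempered exponentials. The case $q=1$ is entropic, $q=2$ is quadratic, and $f_q$ is sparse exactly when $q>1$.

### 2.2 Regularized Transport and Debiasing

Let $X$ be a compact metric space. A *cost* $c:X^2\to[0,\infty)$ is continuous, symmetric and zero on the diagonal. Let $\mathcal M_M$ be the set of positive measures on $X$ of mass $M>0$. For $\mu,\nu\in\mathcal M_M$, define
$$\mathrm{OT}_f(\mu,\nu)=\min_{\pi}\ \int c\,d\pi+\iint f(k)\,d\mu\, d\nu+s_+\,\pi^\perp(X^2).$$
The minimum is over couplings of $\mu$ and $\nu$, and $\pi=k\,(\mu\otimes\nu)+\pi^\perp$ is the Lebesgue decomposition. The *debiased cost* is
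$$S_f(\mu,\nu)=\mathrm{OT}_f(\mu,\nu)-\tfrac12\mathrm{OT}_f(\mu,\mu)-\tfrac12\mathrm{OT}_f(\nu,\nu).$$
Measures on $\mathbb R^d$ are always compactly supported.

**Definition 2.** A cost is *admissible* if $\|\sigma\|_\lambda^2:=\iint e^{-\lambda c}\,d\sigma\,d\sigma>0$ for every $\lambda>0$ and every nonzero finite signed measure $\sigma$.

The Euclidean costs $\|x-y\|^p$ with $0<p\le2$ are admissible, since $e^{-\lambda\|x\|^p}$ is the Fourier transform of a positive density.

**Remark 1.** We absorb the regularization strength $\varepsilon$ into $f$, which replaces $g(s)$ by $g(s/\varepsilon)$. For the cost $\|x-y\|^p$ this amounts to dilating $\mathbb R^d$. None of our classifications depends on $\varepsilon$.

**Remark 2.** If $S_f$ takes a negative value, no other additive correction works. Suppose that for some functional $a$, every $\nu$ minimizes $\mu\mapsto \mathrm{OT}_f(\mu,\nu)-a(\mu)$. Adding the resulting inequalities for $(\mu,\nu)$ and $(\nu,\mu)$ gives $S_f(\mu,\nu)\ge0$.

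## 3 Related Work

The positivity results that we know of keep the Kullback–Leibler penalty on the plan. Feydy et al. (2019) treat probability measures. Séjourné et al. (2019) treat positive measures of arbitrary mass, allow general penalties on the marginals, and bound the divergence from below by a kernel norm. Proposition 1 below applies their argument at all temperatures at once. Nguyen (2026) changes the reference measure and reduces to the theorem of Feydy et al.

Other penalties on the plan were introduced for their structure. They include the Tsallis entropy (Muzellec et al. 2017) and the quadratic penalty (Blondel, Seguy, and Rolet 2018). The negative-power form of the plans for $1/2\le q<1$, which we use, appears in Amid et al. (2024). Di Marino and Gerolin (2020) and Terjék and González-Sánchez (2022) develop duality and algorithms for general $f$. González-Sanz, Eckstein, and Nutz (2025) and González-Sanz, Nutz, and Stromme (2026) study sample complexity. To our recollection, the first of these two papers also gives an example in which debiasing fails, and we claim no novelty for the existence of such an example.

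Two further ingredients are classical. Tempered exponentials are written as Gamma mixtures of exponentials in superstatistics (Beck and Cohen 2003). The passage from positive definiteness of $\chi(xy)$ to nonnegativity of the derivatives of $\chi$ belongs to the theory of entrywise positivity preservers (Schoenberg 1942; Rudin 1959).

## 4 Beyond Entropy With Random Temperatures

### 4.1 The Characterization

**Theorem 1.** *For a regularizer $f$ with link $g$, the following are equivalent.*

*(a) There is a probability measure $m$ on $(0,\infty)$ such that*
$$g(s)=\int e^{\lambda s}\,m(d\lambda)\qquad\text{for all }s<s_+ .\tag{1}$$

*(b) For every admissible cost and every $M>0$, the following hold on $\mathcal M_M$:*

- *$S_f(\mu,\nu)\ge0$, with equality only if $\mu=\nu$;*
- *$S_f$ is convex in each argument;*
- *$S_f(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ weakly.*

*(c) For the cost $(x-y)^2$, we have $S_f(\mu,\nu)\ge0$ whenever $\mu,\nu$ are finitely supported measures on $\mathbb R$ of equal mass.*

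Thus nonnegativity for one cost on the line implies all the properties in (b), in every dimension and for every admissible cost. The criterion is easy to check:

| Regularizer | Link $g(s)$ | Law $m$ |
|---|---|---|
| Kullback–Leibler | $e^s$ | $\delta_1$ |
| Tsallis, $q<1$, with $\gamma=1/(1-q)$ | $(1-s/\gamma)^{-\gamma}$ | Gamma, shape $\gamma$, mean $1$ |
| Hellinger ($q=1/2$) | $(1-s/2)^{-2}$ | Gamma, shape $2$, mean $1$ |
| Burg, or reverse KL ($q=0$) | $(1-s)^{-1}$ | exponential |
| Jensen–Shannon | $e^s/(2-e^s)$ | $\sum_{j\ge1}2^{-j}\delta_j$ |
| Tsallis, $q>1$ | $[1+(q-1)s]_+^{1/(q-1)}$ | none |
| Triangular discrimination | $[2(1-s)^{-1/2}-1]_+$ | none |

Every compactly supported $m$ gives a further example, which is superlinear.

### 4.2 Interpretation of the Criterion

Write $(u\oplus v)(x,y)=u(x)+v(y)$. The dual objective of $\mathrm{OT}_f$ is
$$J_{\mu\nu}(u,v)=\int u\,d\mu+\int v\,d\nu-\iint\psi(u\oplus v-c)\,d\mu\,d\nu .$$
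A *self-potential* of $\mu$ is a continuous $u$ with $2u\le s_+$ and $J_{\mu\mu}(u,u)=\mathrm{OT}_f(\mu,\mu)$. One always exists (Lemma 1).

**Proposition 1.** *Assume (1), let the cost be admissible, and let $u,v$ be self-potentials of $\mu,\nu\in\mathcal M_M$. Then*
$$S_f(\mu,\nu)=\big[\mathrm{OT}_f(\mu,\nu)-J_{\mu\nu}(u,v)\big]+\frac12\int\big\|e^{\lambda u}\mu-e^{\lambda v}\nu\big\|_\lambda^2\,\frac{m(d\lambda)}{\lambda},\tag{2}$$
*and both terms are nonnegative.*

The debiased cost is therefore a duality gap plus an average of squared kernel distances. Note that $S_f$ is not simply an average of entropic Sinkhorn divergences, because all inverse temperatures $\lambda$ share the same potentials.

## 5 Obstructions for Probability Measures

The implication from (c) to (a) uses measures of every mass. Working at mass $M$ is equivalent to working at mass $1$ with the penalty $Mf(x/M)$. One might hope that a useful regularizer survives if only $M=1$ is required. The results of this section concern that case. We say that $S_f$ *fails on $\mathbb R^d$* if $S_f(\mu,\nu)<0$ for two finitely supported probability measures on $\mathbb R^d$.

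### 5.1 Sparsity Prevents Debiasing

**Theorem 2.** *Let $f$ be sparse and $c=\|x-y\|^2$. Then $S_f$ fails on $\mathbb R^2$. If $f$ is also superlinear, then $S_f$ fails on $\mathbb R$.*

The reason is that nonnegativity forces the link to be analytic at the point where it starts to vanish.

### 5.2 Power Growth Fails for Other Costs

A rougher cost, such as the Euclidean distance, is not covered by this analyticity argument. A different obstruction applies to it.

**Theorem 3.** *Let $f$ be superlinear. Suppose that for some $\alpha>1$ and all $s>0$, we have $\psi(Ls)/\psi(L)\to s^\alpha$ as $L\to\infty$. If $c=\|x-y\|^p$ with $p>0$ and $d+p\ge3$, then $S_f$ fails on $\mathbb R^d$.*

The potential of two distant atoms has a ridge along their bisector. Perturbations near this ridge test whether $\psi$ is log-convex at large arguments, and a power function is not.

**Corollary 1.** *Let $c=\|x-y\|^p$ with $p>0$ and $d+p\ge3$. Then $S_{f_q}$ is nonnegative on probability measures on $\mathbb R^d$ if and only if $q\le1$ and $p\le2$. In that case it has all the properties in Theorem 1(b).*

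This covers the squared cost in every dimension, the Euclidean distance for $d\ge2$, and every power for $d\ge3$.

### 5.3 Entropy Has the Fastest Possible Growth

A quantitative version of the ridge argument gives a sharp growth bound.

**Theorem 4.** *Let $c=(x-y)^2$. If $S_f$ does not fail on $\mathbb R$, then $f(x)=O(x\log x)$ as $x\to\infty$.*

For instance, adding any positive multiple of the quadratic penalty to the entropy destroys nonnegativity, although the plans remain dense.

### 5.4 The Statistical Price of Heavy Tails

**Theorem 5.** *Let $q<1$, $d>2/(1-q)$ and $c=\|x-y\|^2$. Let $\mu$ be uniform on a ball in $\mathbb R^d$ whose radius $R$ is large enough in terms of $q$ and $d$. Then every probability measure $\nu$ with at most $n$ atoms satisfies*
$$S_{f_q}(\mu,\nu)\ge \frac{R^2}{16}\,(4n)^{-2/d}.$$

For $q=1$ and an empirical measure $\mu_n$, we have $\mathbb E\,S_{f_1}(\mu,\mu_n)=O(n^{-1/2})$ in every dimension (Genevay et al. 2019). Together with Corollary 1, this singles out $q=1$ as the only Tsallis index with both nonnegativity and this rate in every dimension.

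## 6 A Worked Example

The failure of the quadratic regularizer $f_2(x)=(x-1)^2/2$ can be checked by hand. Take $c=(x-y)^2$ and
$$\mu=\tfrac18\delta_{-1}+\tfrac34\delta_0+\tfrac18\delta_1,\qquad \nu=\tfrac12\delta_{-1/2}+\tfrac12\delta_{1/2}.$$
Both measures are centered with variance $1/4$. For the pairs $(\mu,\nu)$ and $(\nu,\nu)$, the density $1+2xy$ is nonnegative, has the right marginals, and equals $g_2(x^2+y^2-c)$. It is therefore optimal, and both values equal $3/8$.

For $(\mu,\mu)$, this density would be negative at $(1,-1)$. The optimal density is instead $[1+u\oplus u-c]_+$ with $u(0)=1/50$ and $u(\pm1)=43/50$, and its value is $79/200$. Hence $S_{f_2}(\mu,\nu)=-1/100$.

## 7 Conclusions

We characterized the strictly convex, differentiable regularizers whose debiased cost is a divergence on measures of equal mass. They form an infinite-dimensional family that contains several standard divergences and no sparse one.

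Two questions remain open. For probability measures alone, we do not know whether (1) is necessary for a general $f$, although our results decide every row of the table in Section 4. We also leave open sparse Tsallis regularization when $d+p<3$.

---

# Appendix

## A. A Primer on Duality and Laplace Transforms

### A.1 Duality

We use three standard facts.

**(D1)** If $u,v$ are bounded Borel functions with $u\oplus v-c\le s_+$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$, then $J_{\mu\nu}(u,v)\le\mathrm{OT}_f(\mu,\nu)$. This is the Fenchel–Young inequality.

**(D2)** $\mathrm{OT}_f(\mu,\nu)$ is the supremum of $J_{\mu\nu}$ over *feasible* pairs, meaning continuous $u,v$ with $u\oplus v-c\le s_+$ on $X^2$. This is Fenchel–Rockafellar duality together with the variational formula for $f$-divergences (Liero, Mielke, and Savaré 2018; Terjék and González-Sánchez 2022). The qualification condition holds at $u=v=0$, since $-c\le0<s_+$.

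**(D3)** For finitely supported $\mu,\nu$, the optimal plan is unique. Its density is $g(u\oplus v-c)$ for some $u,v$ with $u\oplus v-c<s_+$ on the product of the supports. These pairs form a convex set, and each satisfies $J_{\mu\nu}(u,v)=\mathrm{OT}_f(\mu,\nu)$. These are the KKT conditions, which apply because the coupling $\mu\otimes\nu/M$ has positive density.

**Lemma 1.** *Every $\mu\in\mathcal M_M$ has a self-potential, and $\mathrm{OT}_f$ is weakly continuous on $\mathcal M_M^2$.*

*Proof.* For continuous $v$, define
$$T_\nu v(x)=\sup\Big\{a:\ a+v-c(x,\cdot)<s_+\text{ on }X,\ \ \int g(a+v-c(x,\cdot))\,d\nu\le1\Big\}.$$
This number is finite. It maximizes the concave function $a\mapsto a-\int\psi(a+v-c(x,\cdot))\,d\nu$ subject to $a+v-c(x,\cdot)\le s_+$. Since $g$ is monotone,
$$|T_\nu v(x)-T_\nu v(x')|\le\max_y|c(x,y)-c(x',y)|.$$

Given a feasible pair, replace $u$ by $T_\nu v$. Add opposite constants to $u$ and $v$ so that $\min u=0$, and then replace $v$ by $T_\mu u$. These steps preserve feasibility and do not decrease $J_{\mu\nu}$. The new functions have the modulus of continuity above, and
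$$0\le u\le\max c,\qquad |v-f'(1/M)|\le\max c .$$
By Arzelà–Ascoli, the feasible pairs with these properties form a compact set $\mathcal K$ that does not depend on $\mu,\nu$. By Fatou's lemma, $J_{\mu\nu}$ is upper semicontinuous on $\mathcal K$, so it has a maximizer $(u,v)$. If $\mu=\nu$, concavity and symmetry show that $(u+v)/2$ is a self-potential.

Since $\psi$ is nondecreasing, for $\delta>0$ we have
$$\mathrm{OT}_f(\mu,\nu)-\delta M\le\max_{(u,v)\in\mathcal K}J_{\mu\nu}(u-\delta,v)\le\mathrm{OT}_f(\mu,\nu).$$
The middle term is weakly continuous, because its integrands range over compact sets of continuous functions. Hence $\mathrm{OT}_f$ is a uniform limit of weakly continuous functions. ∎

### A.2 Laplace Transforms

We use two theorems from Widder (1941, Chapters IV and VI).

**Bernstein's theorem.** If $h$ is smooth on $(-\infty,b)$, where $b\le\infty$, and $h^{(j)}\ge0$ for all $j\ge0$, then $h(s)=\int_{[0,\infty)}e^{\lambda s}\,m(d\lambda)$ for a positive measure $m$.

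**Widder's theorem.** If $h$ is continuous on an open interval and the kernel $h((a+b)/2)$ is positive semidefinite there, then $h(a)=\int_{\mathbb R}e^{\alpha a}\,\theta(d\alpha)$ for a positive measure $\theta$. In particular, $h$ is real analytic.

**Lemma 2.** *Let $\chi$ be continuous on $(-r,r)$, where $0<r\le\infty$. Suppose that $\iint\chi(2xy)\,d\sigma\,d\sigma\ge0$ for every finitely supported signed measure $\sigma$ of mass zero on $\{x\in\mathbb R:2x^2<r\}$. Then:*

*(i) $\chi(t)-\chi(0)=\int t^\alpha\,\theta(d\alpha)$ on $(0,r)$, for a positive measure $\theta$;*

*(ii) $\chi$ is real analytic on $(-r,0)\cup(0,r)$;*

*(iii) if $\chi$ is smooth near $0$, then $\chi^{(j)}(0)\ge0$ for all $j\ge1$.*

*Proof.* Put $\chi_0=\chi-\chi(0)$. The kernel $\chi_0(2xy)$ vanishes when $x=0$ or $y=0$, and any $\sigma$ can be given mass zero by adding an atom at $0$. So this kernel is positive semidefinite.

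Restricting to $x=e^{a/2}/\sqrt2$ and applying Widder's theorem gives (i). Testing with even measures shows that $\chi_0(2xy)+\chi_0(-2xy)$ is positive semidefinite for $x,y>0$. So $\chi_0(t)+\chi_0(-t)$ is also analytic on $(0,r)$, which gives (ii). For (iii), test with $j$-th difference quotients at $0$. Their limit gives
$$0\le\partial_x^j\partial_y^j\chi(2xy)\big|_{x=y=0}=2^j j!\,\chi^{(j)}(0).\qquad∎$$

## B. Proofs

### B.1 Proof of Proposition 1

Write $I_{\mu\nu}=\iint\psi(u\oplus v-c)\,d\mu\,d\nu$. Define $I_{\mu\mu}$ with $(u,u)$ and $I_{\nu\nu}$ with $(v,v)$. Integrating (1) gives
$$\psi(s)=\int\frac{e^{\lambda s}-1}{\lambda}\,m(d\lambda),\qquad s<s_+ .$$
First replace $u,v$ by $u-\delta,v-\delta$ with $\delta>0$. All arguments of $\psi$ then lie in a compact subset of $(-\infty,s_+)$, so Fubini's theorem applies. For each $\lambda$, the terms $-1/\lambda$ cancel because the masses are equal. This gives
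$$I_{\mu\mu}+I_{\nu\nu}-2I_{\mu\nu}=\int\|e^{\lambda u}\mu-e^{\lambda v}\nu\|_\lambda^2\,\frac{m(d\lambda)}\lambda\ \ge0\tag{3}$$
for the shifted potentials.

As $\delta\downarrow0$, each of the four integrals converges monotonically. The limits of $I_{\mu\mu}$ and $I_{\nu\nu}$ are finite, so the other two limits are finite as well, and (3) holds for $u,v$. By the definition of self-potentials,
$$J_{\mu\nu}(u,v)-\tfrac12\mathrm{OT}_f(\mu,\mu)-\tfrac12\mathrm{OT}_f(\nu,\nu)=\tfrac12(I_{\mu\mu}+I_{\nu\nu})-I_{\mu\nu},$$
which proves (2). Finally, $u\oplus v-c\le s_+$, so the bracket in (2) is nonnegative by (D1). ∎

### B.2 A Test for Nonnegativity

Theorems 2–4 and the converse in Theorem 1 perturb a measure with one or two atoms. Let $c=\|x-y\|^p$, let $\iota$ be an isometry of $\mathbb R^d$ with $\iota^2=\mathrm{id}$, and put $\xi=\frac M2(\delta_z+\delta_{\iota z})$.

For each $x$, the function $\phi_x(s)=\int g(s-c(x,y))\,d\xi(y)$ runs continuously from $0$ to $\infty$ on its domain, and it is strictly increasing where positive. So there are a unique number $a$ and a unique function $u$ with
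$$\phi_z(2a)=1,\qquad \phi_x(u(x)+a)=1\quad\text{for all }x.\tag{4}$$
Note that $u(z)=u(\iota z)=a$ and $2a<s_+$. Put $A=u\oplus u-c$.

**Lemma 3.** *Suppose that $S_f\ge0$ on finitely supported measures of mass $M$ on $\mathbb R^d$. Let $\sigma$ be a finitely supported, $\iota$-invariant signed measure of mass zero, with $2u<s_+$ on its support. Then*
$$\iint\psi(A)\,d\sigma\,d\sigma\ge0 .$$

*Proof.* Assume $\sigma\neq0$, and scale it so that its positive and negative parts $\sigma_\pm$ have mass $M$. For $0<t<1/2$, let
$$\mu_t=(1-t)\xi+t\sigma_+,\qquad \nu_t=(1-t)\xi+t\sigma_- .$$
Take potentials for $(\mu_t,\nu_t)$ as in (D3). The optimal plan is unique and hence $\iota$-invariant, so averaging makes the potentials $\iota$-invariant. Both are then constant on $\operatorname{supp}\xi$. After adding opposite constants, they agree there.

The supports of $\mu_t$ and $\nu_t$ meet only in $\operatorname{supp}\xi$. So the two potentials are restrictions of a single function $w_t$ on $Y=\operatorname{supp}\xi\cup\operatorname{supp}\sigma$. Put $A_t=w_t\oplus w_t-c$.

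We claim that $w_t\to u$ on $Y$ as $t\to0$. For each $x\in Y$, a marginal constraint reads
$$(1-t)\,\phi_x\big(w_t(x)+w_t(z)\big)+t\int g(A_t(x,y))\,d\sigma_\pm(y)=1\tag{5}$$
for the appropriate sign. Dropping the second term shows that $g(A_t)$ is bounded on $Y\times\operatorname{supp}\xi$, uniformly in $t$. Since $A_t$ is symmetric, the second term of (5) at $x=z$ is $O(t)$. Hence $w_t(z)\to a$.

Dropping the second term again gives $\limsup w_t(x)\le u(x)$ for every $x\in Y$. So for small $t$, the function $A_t$ is bounded above on $Y^2$ by a constant smaller than $s_+$. The second term of (5) is therefore $O(t)$ for every $x$, which proves the claim.

Now use (D3) for the cross cost and (D1) for the two self costs. For small $t$,
$$0\le S_f(\mu_t,\nu_t)\le \big(J_{\mu_t\nu_t}-\tfrac12J_{\mu_t\mu_t}-\tfrac12J_{\nu_t\nu_t}\big)(w_t,w_t)=\frac{t^2}2\iint\psi(A_t)\,d\sigma\,d\sigma .$$
Divide by $t^2$ and let $t\to0$. ∎

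**The one-atom test.** Take $c=(x-y)^2$ on $\mathbb R$, $\iota=\mathrm{id}$ and $z=0$. With $s_0=f'(1/M)$, equation (4) gives $u(x)=s_0/2+x^2$ and $A(x,y)=s_0+2xy$. So nonnegativity at mass $M$ implies that Lemma 2 applies to
$$\chi(t)=\psi(s_0+t),\qquad r=s_+-s_0 .\tag{6}$$

### B.3 Proof of Theorem 1

The implication from (b) to (c) is immediate. We prove the other two.

**From (a) to (b).** Let $u,v$ be self-potentials of $\mu,\nu$.

*Step 1: nonnegativity and definiteness.* Proposition 1 gives $S_f\ge0$. Suppose that $S_f(\mu,\nu)=0$. By (2) and admissibility, $e^{\lambda u}\mu=e^{\lambda v}\nu$ for $m$-almost every $\lambda$. So $\mu$ and $\nu$ are equivalent, with $d\mu/d\nu=e^{\lambda(v-u)}$.

If this holds for two distinct values of $\lambda$, then $u=v$ almost everywhere. Otherwise $m=\delta_\lambda$ and $s_+=\infty$. The first-order conditions for $u$ and $v$ then give, for almost every $x$,
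$$e^{-\lambda u(x)}=\int e^{\lambda(u(y)-c(x,y))}\,d\mu(y)=\int e^{\lambda(v(y)-c(x,y))}\,d\nu(y)=e^{-\lambda v(x)} .$$
In both cases $\mu=\nu$.

*Step 2: convexity.* By (D2), $\mathrm{OT}_f(\cdot,\nu)$ is a supremum of affine functions and is therefore convex. It remains to show that the self cost is concave.

Let $\xi=t\mu+(1-t)\nu$ with $0<t<1$. Choose a version $\kappa:X\to[0,1]$ of $t\,d\mu/d\xi$, and put $w=\kappa u+(1-\kappa)v$. Then $2w\le s_+$ and
$$\int w\,d\xi=t\int u\,d\mu+(1-t)\int v\,d\nu .$$
Jensen's inequality in each variable,, followed by (3), gives
$$\iint\psi(w\oplus w-c)\,d\xi\,d\xi\le t^2I_{\mu\mu}+2t(1-t)I_{\mu\nu}+(1-t)^2I_{\nu\nu}\le tI_{\mu\mu}+(1-t)I_{\nu\nu}.$$
By (D1),
$$\mathrm{OT}_f(\xi,\xi)\ge J_{\xi\xi}(w,w)\ge t\,\mathrm{OT}_f(\mu,\mu)+(1-t)\,\mathrm{OT}_f(\nu,\nu).$$

*Step 3: weak convergence.* By Lemma 1, $\mu_n\to\mu$ implies $S_f(\mu_n,\mu)\to0$. Conversely, if $S_f(\mu_n,\mu)\to0$, every weak limit point $\mu'$ satisfies $S_f(\mu',\mu)=0$ and so equals $\mu$. Since $\mathcal M_M$ is weakly compact, $\mu_n\to\mu$.

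**From (c) to (a).** As $M$ ranges over $(0,\infty)$, the point $s_0$ in (6) ranges over $(s_-,s_+)$. By Lemma 2(ii), $\psi$ is analytic on $(2s_0-s_+,s_0)\cup(s_0,s_+)$ for each such $s_0$.

If $s_-$ were finite, taking $s_0$ close to $s_-$ would make $\psi$ analytic at $s_-$. This is impossible, because $\psi'$ vanishes to the left of $s_-$ and is positive to its right. Hence $s_-=-\infty$, and $\psi$ is analytic on $(-\infty,s_+)$.

Lemma 2(iii) now gives $g^{(j)}(s_0)\ge0$ for all $j\ge0$ and all $s_0<s_+$. Bernstein's theorem yields (1) with a positive measure $m$ on $[0,\infty)$. It has mass $g(0)=1$, and $m(\{0\})=g(-\infty)=0$. ∎

### B.4 Proof of Theorem 2

Suppose that $S_f$ does not fail. As above, it suffices to deduce that $\psi$ is analytic at $s_-$. The one-atom test at $M=1$ shows that $\psi$ is analytic on $(-s_+,0)\cup(0,s_+)$. If $s_+=\infty$, this set contains $s_-$, which proves the claim on the line.

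In the plane, let $s_2=f'(2)$ and fix $0<t_0<s_+-s_2$. Define $b>0$ by $4b^2=s_2-s_-+t_0$. Apply Lemma 3 with $M=1$, $z=(b,0)$ and $\iota(x_1,x_2)=(-x_1,x_2)$.

Since $g(s_2)=2$ and $g(s_2-4b^2)=0$, equation (4) gives $2a=s_2$ and $u(\pm b,x)=a+x^2$. Testing with invariant measures on the two lines $\{\pm b\}\times\mathbb R$ shows that Lemma 2 applies to
$$\chi(t)=\psi(s_2+t)+\psi(s_--t_0+t),\qquad r=s_+-s_2 .$$
Thus $\chi$ is analytic at $t_0$. Its first summand is also analytic there, since $0<s_2+t_0<s_+$. So $\psi$ is analytic at $s_-$. ∎

### B.5 Proof of Theorem 3

Suppose that $S_f$ does not fail on $\mathbb R^d$. We reach a contradiction in three steps.

**Step 1: a limiting kernel.** Let $e$ be the first basis vector and let $\iota$ change the sign of the first coordinate. Put
$$U(x)=\min\{\|x-e\|^p,\|x+e\|^p\},\qquad B(x,y)=U(x)+U(y)-\|x-y\|^p .$$
Apply Lemma 3 with $M=1$ and $z=L^{1/p}e$. Each equation in (4) says that two values of $g$ average to $1$, so the larger one lies in $[1,2]$. Therefore
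$$0\le2a\le f'(2),\qquad 0\le u(L^{1/p}x)+a-LU(x)\le f'(2).$$
It follows that $A(L^{1/p}x,L^{1/p}y)=LB(x,y)+O(1)$, and we claim that
$$\psi\big(A(L^{1/p}x,L^{1/p}y)\big)/\psi(L)\longrightarrow[B(x,y)]_+^\alpha .$$
When $B>0$, this follows from the hypothesis and the monotonicity of $\psi$. When $B\le0$, monotonicity gives the upper bound, and the lower bound follows from $\psi(s)\ge s$ and $\psi(L)/L\to\infty$.

Since $B(x,\pm e)\le0$, adding atoms at $\pm e$ does not change the limiting quadratic form. We may therefore drop the requirement of mass zero. By continuity of $B$, the form
$$\langle\sigma,\sigma'\rangle=\iint[B]_+^\alpha\,d\sigma\,d\sigma'$$
is positive semidefinite on all compactly supported $\iota$-invariant signed measures. Let $\mathcal H$ be the associated Hilbert space.

**Step 2: averaging along the ridge.** Fix a small $\delta>0$. If $p<2$, let $Z,Z'$ be independent and uniform in the centered ball of radius $\delta$ in $\mathbb R^{d-1}$. If $p\ge2$, let $Z=Z'=0$. Put $\rho=\|Z-Z'\|$ and $V(h,\zeta)=((1-h)^2+\|\zeta\|^2)^{p/2}$. For $|h|,|h'|\le\delta$ and $|\tau|\le2\delta$, define
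$$F(h,h',\tau)=\mathbb E\Big[\big(V(h,Z)+V(h',Z')-(\tau^2+\rho^2)^{p/2}\big)^\alpha\Big].$$
For small $\delta$, the base of the power lies in $[1,3]$. So $F$ is smooth in $(h,h')$, and smooth in all three variables where $\tau\ne0$. Put $G(h,h')=F(h,h',0)$ and $H=F-G$. We claim that as $\tau\downarrow0$, uniformly in $h,h'$,
$$|H|+|\partial_1H|+|\partial_2H|=O\big(\tau^2\log(1/\tau)\big),\tag{7}$$
$$H(0,0,2\tau)-4H(0,0,\tau)=O(\tau^2).\tag{8}$$
The constants may depend on $\delta$.

If $p\ge2$, all these quantities are $O(\tau^p)$. Let $p<2$. The integrands of $F$, $\partial_1F$ and $\partial_2F$ each have the form $w(\tau^2+\rho^2)$, where $w(v)$ is a function of $v^{p/2}$ with uniformly bounded first and second derivatives. Hence
$$|w(\rho^2+\tau^2)-w(\rho^2)|\le C\min\{\tau^p,\ \tau^2\rho^{p-2}\},$$
$$|w(\rho^2+4\tau^2)-4w(\rho^2+\tau^2)+3w(\rho^2)|\le C\min\{\tau^p,\ \tau^4\rho^{p-4}\}.$$
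The second bound uses that this difference vanishes for affine $w$ and that $|w''(v)|\le Cv^{p/2-2}$.

The assumption $d-1\ge2-p$ gives $\Pr(\rho\le r)\le(r/\delta)^{2-p}$ for all $r>0$. So the event $\rho\le\tau$ contributes $O(\tau^2)$ to both expectations. The event $2^j\tau<\rho\le2^{j+1}\tau$ contributes $O(\tau^2)$ to the first and $O(4^{-j}\tau^2)$ to the second. Only $O(\log(1/\tau))$ values of $j\ge0$ occur. This proves (7) and (8).

**Step 3: differentiating across the ridge.** For $0\le h\le\delta$, let $P_h$ be the law of $(\pm h,Z)$ with an independent fair sign. Then
$$\langle P_h,P_{h'}\rangle=\tfrac12F(h,h',h-h')+\tfrac12F(h,h',h+h').\tag{9}$$
Put $D_h=(P_h-P_0)/h$. By (9),
$$h^2\|D_h\|^2=\big[G(h,h)-2G(h,0)+G(0,0)\big]+\tfrac12H(h,h,2h)-2H(h,0,h).$$
The bracket is $O(h^2)$, because $G$ is smooth and symmetric. By (7), replacing the first two arguments of $H$ by zero changes the remaining terms by $o(h^2)$. By (8), those terms then sum to $O(h^2)$. So $D_h$ is bounded in $\mathcal H$, and it has a weak limit $D$ along some sequence $h_n\downarrow0$.

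By (7) and (9), $\langle P_0,D\rangle=\partial_2G(0,0)$. For $h>0$, differentiate (9) at $h'=0$. The derivatives in $\tau$ cancel, so
$$\langle P_h,D\rangle=\partial_2F(h,0,h)=\partial_2G(h,0)+o(h).$$
Therefore $\|D\|^2=\lim_n\langle D_{h_n},D\rangle=\partial_1\partial_2G(0,0)$. The Cauchy–Schwarz inequality for $P_0$ and $D$ gives
$$(\partial_2G)^2\le G\cdot\partial_1\partial_2G\qquad\text{at }(0,0).$$
Now let $\delta\to0$. At $(0,0)$ we have
$$G\to2^\alpha,\qquad \partial_2G\to-p\alpha2^{\alpha-1},\qquad \partial_1\partial_2G\to p^2\alpha(\alpha-1)2^{\alpha-2}.$$
The inequality becomes $\alpha\le\alpha-1$, a contradiction. ∎

### B.6 Proof of Corollary 1

For $q<1$ and $\gamma=1/(1-q)$,
$$g_q(s)=(1-s/\gamma)^{-\gamma}=\frac{\gamma^\gamma}{\Gamma(\gamma)}\int_0^\infty e^{\lambda s}\lambda^{\gamma-1}e^{-\gamma\lambda}\,d\lambda .$$
So Theorem 1 applies when $q\le1$ and $p\le2$.

For $q>1$, we have $\psi(s)=\big([1+(q-1)s]_+^{q/(q-1)}-1\big)/q$. Theorem 3 applies with $\alpha=q/(q-1)$.

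For $p>2$, every regularizer fails on $\mathbb R$. Take $M=1$, $\iota=\mathrm{id}$ and $z=0$ in Lemma 3, so that $u(x)=|x|^p$. With $\sigma=\delta_h+\delta_{-h}-2\delta_0$ and small $h>0$, the quadratic form equals
$$2\psi(2h^p)+2\psi\big((2-2^p)h^p\big)=2(4-2^p)h^p+o(h^p)<0 .\qquad∎$$

### B.7 Proof of Theorem 4

If $s_+<\infty$, then $f(x)=O(x)$. Assume from now on that $s_+=\infty$.

**Step 1: $\psi$ grows faster than every polynomial.** The one-atom test at $M=1$ and Lemma 2(i) give
$$\psi(t)=\int t^\alpha\,\theta(d\alpha),\qquad t>0 .$$
Since $\psi(t)\sim t$ as $t\downarrow0$, the measure $\theta$ is supported in $[1,\infty)$. Since $\psi(t)/t\to\infty$, the supremum $\bar\alpha$ of its support exceeds $1$.

If $\bar\alpha$ were finite, the probability measures $L^\alpha\theta(d\alpha)/\psi(L)$ would converge to $\delta_{\bar\alpha}$ as $L\to\infty$. Then $\psi(Ls)/\psi(L)\to s^{\bar\alpha}$, contradicting Theorem 3 with $d=1$ and $p=2$. So $\bar\alpha=\infty$, which proves the claim.

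The representation also extends $\psi$ holomorphically to $\operatorname{Re}\zeta>0$, with
$$|\psi(\zeta)|\le\psi(|\zeta|).\tag{10}$$

**Step 2: approximate log-convexity.** By continuity, there is $\omega>0$ with $g(\omega-1)+g(-\omega-1)=2$. Apply Lemma 3 with $M=1$, $\iota(x)=-x$ and $z=b$. The number $a$ in (4) depends continuously on $b$, and $0\le2a\le f'(2)$. So for each large integer $j$, we can choose $b>0$ with $2b^2-2a=j+1$. Put $h=\omega/(2b)$, so that $2h^2\le\omega^2/j$.

Substitution in (4) gives $u(0)=b^2-a$ and $u(\pm h)=b^2-a+h^2-1$. Hence
$$A(0,0)=j+1,\qquad A(0,\pm h)=j,\qquad A(h,\pm h)=j-1\pm2h^2,$$
$$A(0,\pm b)=0,\qquad A(h,\pm b)=-1\pm\omega,\qquad A(b,\pm b)\le f'(2).$$
Write $\psi_j=\psi(j)$ and
$$\beta=\tfrac12\sum_\pm\psi(-1\pm\omega),\qquad \bar\psi=\tfrac12\sum_\pm\psi(j-1\pm2h^2).$$
Apply Lemma 3 to all linear combinations of $\delta_0-\xi$ and $\frac12(\delta_h+\delta_{-h})-\xi$. This gives
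$$\begin{pmatrix}\psi_{j+1}+\kappa&\psi_j-\beta+\kappa\\ \psi_j-\beta+\kappa&\bar\psi-2\beta+\kappa\end{pmatrix}\succeq0,\qquad \kappa=\iint\psi(A)\,d\xi\,d\xi\le\psi(f'(2)).$$
Increasing $\kappa$ preserves positive semidefiniteness. We replace it by $\max\{\psi(f'(2)),\beta\}$, which does not depend on $j$.

By (10) and Cauchy's estimate on the unit disc around $j-1$, the Taylor coefficients of $\psi$ at $j-1$ have modulus at most $\psi_j$. For large $j$, this gives $\bar\psi\le\psi_{j-1}+C\psi_j/j^2$. Taking the determinant and enlarging $C$,
$$\psi_j^2\le(\psi_{j+1}+C)\big(\psi_{j-1}+C+C\psi_j/j^2\big).$$
Let $r_j=\psi_{j-1}/\psi_j\in(0,1)$. Divide by $\psi_j\psi_{j+1}$ and use $\psi_j\ge j^2$, which holds for large $j$ by Step 1. We obtain
$$r_{j+1}\le r_j+C'/j^2\qquad\text{for all large }j.\tag{11}$$

**Step 3: exponential growth.** If $\limsup r_j=1$, summing (11) gives $r_j\ge1-2C'/j$ for all large $j$. Then $\psi_j$ grows at most polynomially, contradicting Step 1. Hence $\limsup r_j<1$, and $\psi(s)\ge e^{\eta s}$ for some $\eta>0$ and all large $s$. For $x\ge1$ we have $f(x)=\sup_{s\ge0}\{sx-\psi(s)\}$, and so $f(x)=O(x\log x)$. ∎

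### B.8 Proof of Theorem 5

Let $\gamma=1/(1-q)=s_+$, so that $g_q(s_+-t)=(\gamma/t)^\gamma$. Put $W(x,y)=(2\gamma/\|x-y\|^2)^\gamma$. Since $d>2\gamma$, for large $R$ we have
$$\sup_y\int W(x,y)\,d\mu(x)=\frac{d\,(2\gamma)^\gamma}{d-2\gamma}\,R^{-2\gamma}\le\frac14 .$$
By Markov's inequality, $\int W(x,y)\,d\nu(y)\le1/2$ on a set of $\mu$-measure at least $1/2$. Let $r=R(4n)^{-1/d}$. The balls of radius $r$ around the atoms of $\nu$ have total $\mu$-measure at most $1/4$. Removing them from this set leaves a set $E$ with $\mu(E)\ge1/4$.

Let $u,v$ be self-potentials of $\mu,\nu$, and put $u'=u+\frac{r^2}2\mathbf 1_E$. For $x\in E$ and $y\in\operatorname{supp}\nu$,
$$u'(x)+v(y)-\|x-y\|^2\le s_+-\tfrac12\|x-y\|^2 .$$
So (D1) applies to $(u',v)$. For such $x,y$, passing from $u$ to $u'$ increases $\psi(u\oplus v-c)$ by at most $\frac{r^2}2W(x,y)$. Therefore
$$J_{\mu\nu}(u',v)-J_{\mu\nu}(u,v)\ge\frac{r^2}2\int_E\Big(1-\int W(x,y)\,d\nu(y)\Big)d\mu(x)\ge\frac{r^2}{16}.$$
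By Proposition 1,
$$S_{f_q}(\mu,\nu)\ge\mathrm{OT}_{f_q}(\mu,\nu)-J_{\mu\nu}(u,v)\ge \frac{r^2}{16}=\frac{R^2}{16}(4n)^{-2/d}.\qquad∎$$
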